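# Level and power of a high dimensional randomization test without moment assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The randomization test of Wang and Xu (2019) for a high dimensional mean vector controls its level for symmetric data. For asymmetric data, it has been justified by Gaussian approximation under moment conditions. We give a finite sample comparison inequality for this test which holds for all iid data and whose constants do not depend on the dimension. Call the noise regular if its sums, projected on arbitrary directions and rescaled, have continuous subsequential limits. For regular noise, we prove that the test is asymptotically exact whenever the projected sums are asymptotically symmetric, uniformly in the direction. No condition on dimension, spectrum or moments is needed. This covers linear models whose iid asymmetric innovations are attracted, without centering, to a symmetric stable law of any index. We also prove that the power function approaches that under a symmetric regular reference law, uniformly over alternatives and linear transformations, if and only if the projected sums under the two laws are uniformly close. An example shows that regularity cannot be dropped from the result on the level.

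*Keywords:* Asymptotic power function, Heavy tails, High dimension, Randomization test, Stable law

## 1. Introduction

Let $X_1,\ldots,X_n$ be independent and identically distributed (iid) observations in $\mathbb R^p$ with location $\mu$. The hypotheses of interest are
$$H_0:\mu=0_p\quad\text{versus}\quad H_1:\mu\ne0_p .$$
When $p$ is large, a standard choice is the statistic $\sum_{j<i}X_i^TX_j$, which comes from Bai and Saranadasa (1996) and Chen and Qin (2010). Its null distribution need not be close to normal, so Wang and Xu (2019) calibrated it by random signs. They proved that the resulting test is asymptotically exact without symmetry, extending a fixed dimensional phenomenon studied by Romano (1990). Their theorem assumes a linear model whose mixed moments factorize up to order eight, and a covariance matrix $\Sigma$ with a fixed number of spikes. They obtained the power when $n\mu^T\Sigma\mu/\operatorname{tr}(\Sigma^2)$ tends to zero or to infinity.

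Later work relaxed these assumptions. For two samples, Wang and Xu (2022) allowed arbitrary covariances and non-identical distributions, under a fourth moment condition. Huang et al. (2023) approximated the distribution of the statistic, under the null and under alternatives, when the kernel has a moment of order greater than two. Zhao and Feng (2026) treated spatial signs of elliptical data. Consistency of the multiplier bootstrap for kernels depending on $n$ is studied in arXiv:2612.39910.

The usual justification of such a test is that the randomization distribution consistently estimates the null distribution. This route is closed for heavy tails. For a linear statistic, the wild bootstrap is consistent only under asymptotic normality (Mammen, 1992), and for stable tails its limit is random (Cavaliere et al., 2013).

In this paper, we study the distribution of the $p$-value directly. We bound the effect of changing the noise law by a distance between low dimensional projections of sums. Under a regularity condition, one-dimensional projections suffice. This gives asymptotic exactness in any dimension, also for asymmetric data with infinite variance. It also gives a necessary and sufficient condition for the whole power function to agree with that under Gaussian noise, or under any other symmetric regular noise. To our knowledge these results are new.

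Several ingredients have earlier sources. Subgroups of sign changes appear in Hartigan (1969) and Koning and Hemerik (2024). The pairwise independent signs we use are familiar from the proof of the theorem of Goldreich and Levin (1989). Canay et al. (2017) studied sign changes of a fixed number of approximately symmetric statistics. Kim and Ramdas (2024) made a bilinear statistic linear by conditioning on half of the sample. Our counterexample builds on the instability of the Cramér–Wold device shown by Zaitsev (1998).

Section 2 describes the test and a block approximation to it. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendices.

## 2. Test Procedure

Let $T(X_1,\ldots,X_n)=\sum_{j<i}X_i^TX_j$, and let $\epsilon_1,\ldots,\epsilon_n$ be iid Rademacher variables independent of the data. The test of Wang and Xu (2019) rejects $H_0$ when $\hat p\le\alpha$, where
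$$\hat p=\Pr\big(T(\epsilon_1X_1,\ldots,\epsilon_nX_n)\ge T(X_1,\ldots,X_n)\mid X_1,\ldots,X_n\big).$$
If $X_1$ and $-X_1$ have the same law, then (Lehmann and Romano, 2005, Section 15.2)
$$\Pr(\hat p\le\alpha)\le\alpha\quad\text{for all }\alpha\in[0,1].\tag{1}$$
Put $S_\pm=\sum_{i:\epsilon_i=\pm1}X_i$. The original statistic minus the randomized one equals $2S_+^TS_-$. Hence
$$\hat p=\Pr(S_+^TS_-\le0\mid X_1,\ldots,X_n).\tag{2}$$

We analyze $\hat p$ through an auxiliary quantity. Let $K=2^d$ with $d\ge1$. Give the observations iid labels $\pi_1,\ldots,\pi_n$, uniform on the vector space $\mathbb F_2^d$ and independent of the data. Form the block sums $W_a=\sum_{i:\pi_i=a}X_i$, and define
$$\hat p_K=\frac1{K-1}\sum_{b\in\mathbb F_2^d\setminus\{0\}}\mathbf 1\Big\{\Big(\sum_{a:b^Ta=0}W_a\Big)^T\Big(\sum_{a:b^Ta=1}W_a\Big)\le0\Big\}.\tag{3}$$
Two properties of $\hat p_K$ drive the proofs. It is close to $\hat p$ for every data set. Also, each inner product in (3) is affine in any one block sum.

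## 3. Asymptotic properties

We write the data as
$$X_i=\mu+\Gamma Z_i,\qquad i=1,\ldots,n,$$
where $\Gamma$ is a nonzero $p\times m$ matrix and the $Z_i$ are iid with law $P$ on $\mathbb R^m$. Nothing is assumed about the dependence among the coordinates of $Z_i$, so every iid sample has this form. If $\mathrm EZ_1=0$, then $\mu$ is the mean. All of $p,m,P,\Gamma,\mu$ may depend on $n$ in any way. A supremum over $\Gamma$ includes all values of $p$.

Let $\beta_P(\alpha)=\beta_P(\alpha;\Gamma,\mu)=\Pr(\hat p\le\alpha)$ be the rejection probability. It is a distribution function in $\alpha$, and we compare such functions by the Lévy metric
$$\rho(\beta_P,\beta_Q)=\inf\{\varepsilon>0:\beta_Q(\alpha-\varepsilon)-\varepsilon\le\beta_P(\alpha)\le\beta_Q(\alpha+\varepsilon)+\varepsilon\text{ for all }\alpha\}.$$

Denote by $P^{*k}$ the law of $Z_1+\cdots+Z_k$, and by $P^-$ the law of $-Z_1$. For laws $F,G$ on $\mathbb R^m$, let $D_r(F,G)$ be the supremum of $|F(E)-G(E)|$ over all Boolean combinations $E$ of $r$ closed half-spaces. This distance involves only projections of dimension at most $r$. Put
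$$d_n(P,Q)=D_1(P^{*n},Q^{*n}),$$
the largest Kolmogorov distance between one-dimensional projections of the two sums.

**Theorem 1.** *For all $n\ge2$, all laws $P,Q$ on $\mathbb R^m$ and all $K=2^d\ge2$,*
$$\sup_{\Gamma,\mu}\rho(\beta_P,\beta_Q)\le\frac2{(K-1)^{1/3}}+K\,\mathrm E\,D_{K-1}(P^{*N},Q^{*N}),$$
*where $N$ is binomial with parameters $n$ and $1/K$.*

Take $Q$ symmetric. By (1), the Type I error rate under $P$ then exceeds $\alpha$ by at most twice this bound. To pass to one-dimensional projections, we use a directionwise form of stochastic compactness.

**Definition.** The sequence $P=P_n$ is *regular* if the following holds for every sequence of nonzero vectors $v_n\in\mathbb R^m$. Each subsequence has a further subsequence along which, for some $\sigma_n>0$, the variable $v_n^T(Z_1+\cdots+Z_n)/\sigma_n$ converges weakly to a continuous distribution.

The scale and the limit may depend on the direction. Regularity excludes laws carried by a proper subspace, but such degeneracy can be placed in $\Gamma$.

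**Theorem 2.** *If $P$ is regular and $d_n(P,P^-)\to0$, then*
$$\sup_\Gamma\sup_{0\le\alpha\le1}|\beta_P(\alpha;\Gamma,0)-\alpha|\to0 .$$

**Remark 1.** The theorem also covers the Monte Carlo test with $B$ random sign vectors. Given the data, the number of randomized statistics at least as large as the observed one is binomial with parameters $B$ and $\hat p$. The conditional rejection probability is therefore monotone in $\hat p$. For every $B$, the size differs from $\lfloor\alpha(B+1)\rfloor/(B+1)$ by at most the supremum in Theorem 2.

Asymptotic symmetry of all projections is not enough by itself, even in a fixed dimension.

**Proposition 1.** *There are laws $P=P_n$ on $\mathbb R^{10}$ with mean zero and $d_n(P,P^-)\to0$ such that $\limsup_n\beta_P(\alpha;I_{10},0)>\alpha$ for some $\alpha\in(0,1)$.*

We turn to the power.

**Theorem 3.** *Let $Q$ be regular, and let $P$ be arbitrary.*

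(i) *If $d_n(P,Q)\to0$, then $\sup_{\Gamma,\mu}\rho(\beta_P,\beta_Q)\to0$.*

(ii) *Suppose also that $Q=Q^-$. If $\sup_{\Gamma,\mu}\rho(\beta_P,\beta_Q)\to0$, even with the supremum restricted to $p=1$, then $d_n(P,Q)\to0$.*

For a Gaussian reference law, the power is explicit. Let $\Sigma=\Gamma\Gamma^T$ and $G\sim N(0,\Sigma)$. Let $c_\alpha$ be the $1-\alpha$ quantile of $\|G\|^2$, and put
$$\beta^*(\alpha)=\Pr\big(\|\sqrt n\,\mu+G\|^2>c_\alpha\big).$$

**Corollary 1.** *We have $\sup_{\Gamma,\mu}|\beta_P(\alpha)-\beta^*(\alpha)|\to0$ for every $\alpha\in(0,1)$ if and only if $d_n(P,N(0,I_m))\to0$. When $\mathrm EZ_1=0$ and $\operatorname{Var}(Z_1)=I_m$, this is equivalent to*
$$\sup_{\|v\|=1}\mathrm E\big[(v^TZ_1)^2\mathbf 1\{|v^TZ_1|>\varepsilon\sqrt n\}\big]\to0\quad\text{for every }\varepsilon>0.\tag{4}$$

**Remark 2.** The model of Wang and Xu (2019) and the moment condition of Wang and Xu (2022) both bound the kurtosis of all projections. So both imply (4), and with it the hypotheses of Theorem 2. Corollary 1 restricts neither $\Sigma$ nor $\mu$. In particular, it covers $n\mu^T\Sigma\mu\asymp\operatorname{tr}(\Sigma^2)$, which Theorem 3 of Wang and Xu (2019) omits. This is the regime of nontrivial power when $\mu$ points along a spike of $\Sigma$.

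The last result concerns heavy tails.

**Corollary 2.** *Let the coordinates of $Z_1$ be iid copies of a variable $z$ whose law does not depend on $n$. Suppose that, for iid copies $z_i$ and some $a_k>0$, $(z_1+\cdots+z_k)/a_k$ converges weakly to a nondegenerate law $H$.*

(i) *If $H$ is symmetric, the conclusion of Theorem 2 holds for every sequence $m=m_n$. If $H$ is not symmetric, it fails for $m=1$.*

(ii) *If $H$ has characteristic function $e^{-|t|^\gamma}$ and $a_k=k^{1/\gamma}$, then $\sup_{\Gamma,\mu}\rho(\beta_P,\beta_Q)\to0$, where $Q$ has iid coordinates with law $H$.*

For example, the test is asymptotically exact for every $\Gamma$ if $\mathrm Ez=0$ and
$$\Pr(z>x)\sim\Pr(z<-x)\sim cx^{-\gamma},\qquad 1<\gamma<2,$$
however skewed the rest of the distribution is.

## 4. Concluding Remark

For regular noise, the asymptotic level and power of the test are determined by one-dimensional sums, whatever the dimension. Three limits of the results should be noted. First, Theorems 2 and 3 give no rate of convergence. Second, their conditions concern all directions, and their conclusions hold for all $\Gamma$. For one particular $\Gamma$, the test may be valid under other conditions, such as moment bounds on $X_1^TX_2$. Third, we have shown that asymptotic symmetry is necessary for the level only in the setting of Corollary 2.

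## Appendices

A supremum over $v$, $\Gamma$ or $\mu$ is handled by taking an arbitrary sequence of these quantities. We pass to subsequences without changing notation. We often use Pólya's theorem: weak convergence to a continuous distribution function is uniform.

### Appendix A. Proof of Theorem 1

For $b\ne0$, put $\epsilon_i^b=(-1)^{b^T\pi_i}$. Two distinct nonzero vectors $b,b'$ are linearly independent over $\mathbb F_2$. Hence $\epsilon^b$ and $\epsilon^{b'}$ are independent vectors of iid Rademacher variables.

By (2), given the data, the $K-1$ indicators in (3) are pairwise independent with mean $\hat p$. Thus, under any law of the data,
$$\mathrm E(\hat p_K-\hat p)^2\le\frac1{4(K-1)}.$$
With $\varepsilon=(K-1)^{-1/3}$, Chebyshev's inequality gives $\Pr(|\hat p_K-\hat p|>\varepsilon)\le\varepsilon$. So the laws of $\hat p$ and $\hat p_K$ are within Lévy distance $\varepsilon$, under both $P$ and $Q$.

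Now condition on the labels, and let $N_a$ be the size of block $a$. Then $W_a=N_a\mu+\Gamma U_a$, where the $U_a$ are independent with laws $P^{*N_a}$. We replace these laws by $Q^{*N_a}$, one block at a time.

Fix all blocks except $a$. In each inner product in (3), $W_a$ occurs in exactly one factor. The corresponding indicator is therefore constant, or is the indicator of a closed half-space in $U_a$. Hence $\{\hat p_K\le x\}$ is a Boolean combination of at most $K-1$ closed half-spaces in $U_a$. Replacing block $a$ changes its probability by at most $D_{K-1}(P^{*N_a},Q^{*N_a})$.

Sum over $a$ and average over the labels. Each $N_a$ is distributed as $N$. So the distribution functions of $\hat p_K$ under $P$ and $Q$ differ by at most $K\,\mathrm ED_{K-1}(P^{*N},Q^{*N})$. The triangle inequality for $\rho$ completes the proof. $\square$

### Appendix B. Proof of Theorem 2

The following fact is classical (Feller, 1971, Section XVII.1). The vector case follows by projection.

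**Lemma 1.** *Let $\zeta_1,\ldots,\zeta_n$ be iid in a Euclidean space of fixed dimension, with characteristic function $\varphi_n$. Their sum converges weakly if and only if $n(\varphi_n-1)$ converges pointwise to a continuous function $\psi$. The limit law then has characteristic function $e^\psi$. In dimension one, the convergence to $\psi$ is locally uniform.*

Consequently, if $k/n\to1/K$, the sum of $k$ of these variables converges to the law with characteristic function $e^{\psi/K}$. We call this law the $K$th *root* of the limit. If the limit has continuous marginals, so does the root, because an atom persists under convolution powers.

**Lemma 2.** *Let $Q$ be regular and $d_n(P,Q)\to0$. If $r$ and $K$ are fixed and $k/n\to1/K$, then $D_r(P^{*k},Q^{*k})\to0$.*

*Proof.* Take any sequence of half-spaces $\{y:v_j^Ty\le c_j\}$ with $v_j\ne0$, $j=1,\ldots,r$. By regularity, we may rescale each pair $(v_j,c_j)$ and pass to a subsequence so that the vector
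$$\Big(v_j^T\sum_{i\le n}Z_i\Big)_{j\le r}$$
converges under $Q$ to a vector $\Lambda$ with continuous marginals. We may also assume that each $c_j$ converges in $[-\infty,\infty]$.

For $t\in\mathbb R^r$, the projections of the sum on $\sum_jt_jv_j$ under $P$ and $Q$ are within Kolmogorov distance $d_n(P,Q)$. By the Cramér–Wold device, the vector converges to $\Lambda$ under $P$ as well.

By Lemma 1, $(v_j^T\sum_{i\le k}Z_i)_{j\le r}$ converges under both laws to the $K$th root of $\Lambda$, which has continuous marginals. Therefore each of the $2^r$ cells determined by the half-spaces has the same limiting probability under $P^{*k}$ and $Q^{*k}$. Every Boolean combination is a union of cells. $\square$

**Proposition 2.** *If $Q$ is regular and $d_n(P,Q)\to0$, then $\sup_{\Gamma,\mu}\rho(\beta_P,\beta_Q)\to0$.*

*Proof.* Fix $K$. Since $N/n\to1/K$ in probability and $D_{K-1}\le1$, Lemma 2 gives $\mathrm ED_{K-1}(P^{*N},Q^{*N})\to0$. Apply Theorem 1, and then let $K\to\infty$. $\square$

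*Proof of Theorem 2.* Let $\tilde P=(P+P^-)/2$. Take nonzero vectors $v$ and a subsequence along which $v^T\sum_{i\le n}Z_i/\sigma_n$ has a continuous limit under $P$. This limit is symmetric because $d_n(P,P^-)\to0$. So the function $\psi$ of Lemma 1 is real.

Passing from $P$ to $\tilde P$ replaces $\varphi_n$ by its real part, which leaves $\psi$ unchanged. The limit under $\tilde P$ is thus the same, and $d_n(\tilde P,P)\to0$.

The second root of the limit is also continuous and symmetric. Hence, under $P$, whenever $k/n\to1/2$,
$$\sup_{v\ne0}\Big|\Pr\Big(v^T\sum_{i\le k}Z_i\le0\Big)-\frac12\Big|\to0,\qquad\sup_{v\ne0}\Pr\Big(v^T\sum_{i\le k}Z_i=0\Big)\to0.\tag{B.1}$$

Let $\mu=0$, take any sequence $\Gamma$, and let $F$ be a weak limit point of $\beta_P$. Apply Proposition 2 with the regular law $P$ as reference, and apply (1) to $\tilde P$. This gives $F(\alpha)\le\alpha$ on $[0,1]$.

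By (2), $\mathrm E\hat p=\Pr(S_+^TS_-\le0)$. Given the signs, $S_+$ and $S_-$ are independent sums, each of $n/2+o_P(n)$ terms. The second part of (B.1), applied to a nonzero row of $\Gamma$, gives $\Pr(S_-=0)\to0$. If $S_-\ne0$, then $\Gamma^TS_-\ne0$, since $S_-$ lies in the range of $\Gamma$. The first part of (B.1), with $v=\Gamma^TS_-$, now gives $\mathrm E\hat p\to1/2$.

It follows that $\int_0^1(\alpha-F(\alpha))\,d\alpha=0$. The integrand is nonnegative, so $F$ is uniform. Pólya's theorem completes the proof. $\square$

### Appendix C. Proof of Theorem 3

Part (i) is Proposition 2. For (ii), take nonzero vectors $v$. Rescale them and pass to a subsequence so that $L=\sum_{i\le n}v^TZ_i$ has a continuous limit under $Q$. Let $F$ be the distribution function of its second root. We must show that $L$ has the same limit under $P$.

Let $\hat p(\theta)$ be the $p$-value of the scalar data $v^TZ_i-\theta/n$. Under $Q$, the sums $S_+$ and $S_-$ are asymptotically independent, each with the law $F$ shifted by $-\theta/2$. On $[0,1]$, a vanishing Lévy distance forces the difference of the means to vanish. So (2) and the hypothesis give, for each fixed $\theta$,
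$$\lim\mathrm E_P\,\hat p(\theta)=\lim\mathrm E_Q\,\hat p(\theta)=2F(\theta/2)\{1-F(\theta/2)\}.\tag{C.1}$$

We first show that $L$ is tight under $P$. For $\theta\le L$ we have $S_++S_-\ge0$. In that case $S_+S_-\le0$ if and only if $\min(S_+,S_-)\le0$. Both sums are nonincreasing in $\theta$, so $\hat p(\theta)$ is nondecreasing on $(-\infty,L]$. Thus $L\ge M>0$ implies $\hat p(0)\le\hat p(M)$. For any $\varepsilon\in(0,1)$,
$$\Pr\nolimits_P(L\ge M)\le\Pr\nolimits_P(\hat p(0)\le\varepsilon)+\varepsilon^{-1}\mathrm E_P\,\hat p(M).$$
By the hypothesis and (1) for $Q$, the first term has upper limit at most $\varepsilon$. By (C.1), the limit of the second term tends to zero as $M\to\infty$. The lower tail is treated in the same way, which proves tightness.

Take any weak limit point of $L$ under $P$, and let $F_1$ be the distribution function of its second root. The computation behind (C.1) gives $F_1(1-F_1)=F(1-F)$ at the continuity points of $F_1$. By right continuity, $|F_1-1/2|=|F-1/2|$ everywhere.

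Choose $x_0$ with $F(x_0)=1/2$. Then $F_1(x_0)=1/2$. Both functions are at most $1/2$ to the left of $x_0$ and at least $1/2$ to the right. Hence $F_1=F$, and the two limits of $L$ coincide. Pólya's theorem gives $d_n(P,Q)\to0$. $\square$

### Appendix D. Proofs of Corollaries 1 and 2

**Lemma 3.** *Let $Q=N(0,I_m)$. For any sequence $(\Gamma,\mu)$, each subsequence has a further subsequence along which $\beta_Q$ and $\beta^*$ converge pointwise on $(0,1)$ to the same continuous function.*

*Proof.* Rescale the data so that $\operatorname{tr}(\Sigma^2)=1$, and put $\theta=n\|\mu\|^2$. Then $n\mu^T\Sigma\mu\le\theta$. For a sign vector $\epsilon$, define
$$G_\epsilon=n^{-1/2}\sum_i\epsilon_i\Gamma Z_i,\qquad U_\epsilon=\|G_\epsilon\|^2-\operatorname{tr}\Sigma,\qquad R_\epsilon=\Big\|n^{-1/2}\sum_i\epsilon_iX_i\Big\|^2-\operatorname{tr}\Sigma .$$
Let $R$ be $R_\epsilon$ with all signs positive. Then $\hat p=\Pr(R_\epsilon\ge R\mid X_1,\ldots,X_n)$ and $\beta^*(\alpha)=\Pr(R>c_\alpha-\operatorname{tr}\Sigma)$.

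The variable $U_\epsilon$ has mean $0$ and variance $2$, so $c_\alpha-\operatorname{tr}\Sigma=O(1)$. Since the average of the random signs is $O_P(n^{-1/2})$,
$$R_\epsilon=U_\epsilon+O_P\big(\sqrt{\theta/n}+\theta/n\big),\qquad R=\theta+O_P(1+\sqrt\theta).$$
If $\theta\to\infty$, then $\mathrm E\hat p\to0$, and both functions tend to $1$.

Otherwise we may assume that $\theta$ is bounded and that $U_\epsilon$ and $R$ have limiting distribution functions $F$ and $F_1$. Both variables are Gaussian polynomials of degree two with variance at least $2$. By Carbery and Wright (2001), such a polynomial falls in an interval of length $\varepsilon$ with probability at most $C\sqrt\varepsilon$, for an absolute constant $C$. So $F$ and $F_1$ are continuous.

The function $x\mapsto\Pr(\|G\|^2\le x)$ is log-concave, being a marginal of a log-concave function (Prékopa, 1973). Hence $F$ is log-concave. It is therefore strictly increasing wherever $0<F<1$.

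Let $\epsilon'$ be an independent copy of $\epsilon$, and put $r=\epsilon^T\epsilon'/n$. We may write $G_{\epsilon'}=rG_\epsilon+\sqrt{1-r^2}\,G'$, where $G'\sim N(0,\Sigma)$ is independent of $G_\epsilon$ and the signs. Then
$$\mathrm E\big(\|G_{\epsilon'}\|^2-\|G'\|^2\big)^2=4\,\mathrm Er^2=4/n .$$
Thus $R_\epsilon$ and $R_{\epsilon'}$ are asymptotically independent with law $F$.

As in Hoeffding (1952), $\Pr(R_\epsilon\le x\mid X_1,\ldots,X_n)$ then has mean tending to $F(x)$ and variance tending to zero. Hence $\hat p=1-F(R)+o_P(1)$. Both $\beta_Q(\alpha)$ and $\beta^*(\alpha)$ converge to $1-F_1(F^{-1}(1-\alpha))$, which is continuous in $\alpha$. $\square$

*Proof of Corollary 1.* The law $Q=N(0,I_m)$ is regular and symmetric. Along a subsequence given by Lemma 3, $\rho(\beta_P,\beta_Q)\to0$ if and only if $\beta_P-\beta^*\to0$ pointwise on $(0,1)$. The first claim follows from Theorem 3. The equivalence with (4) is the Lindeberg–Feller theorem, applied to arbitrary sequences of unit vectors. $\square$

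*Proof of Corollary 2.* The limit $H$ is strictly stable, $a_k\to\infty$, and $a_{k+1}/a_k\to1$ (Feller, 1971, Sections VI.1 and XVII.5).

Suppose $H$ is symmetric, and normalize it to have characteristic function $e^{-|t|^\gamma}$. Let $\varphi$ be the characteristic function of $z$, and put $\kappa=1-\operatorname{Re}\varphi$. By Lemma 1, $k\{1-\varphi(t/a_k)\}\to|t|^\gamma$ locally uniformly. As $s\to0$, choose $k=k(s)$ with $|s|a_k\to1$. We obtain $k\kappa(s)\to1$ and, for each $t$,
$$\frac{\log\varphi(ts)}{\kappa(s)}\to-|t|^\gamma.\tag{D.1}$$

For $v\ne0$, let $\sigma$ be the largest solution of $n\sum_l\kappa(v_l/\sigma)=1$. The left side is continuous in $\sigma$ and vanishes as $\sigma\to\infty$. For any small fixed $s_0>0$, it is at least $n\kappa(s_0)$ at $\sigma=\max_l|v_l|/s_0$. So $\sigma$ exists for large $n$, and $\max_l|v_l|/\sigma\to0$ uniformly in $v$.

By (D.1), $n\sum_l\log\varphi(tv_l/\sigma)\to-|t|^\gamma$. That is, $v^T\sum_{i\le n}Z_i/\sigma$ converges to $H$ for every sequence of nonzero $v$. Hence $P$ is regular, $d_n(P,P^-)\to0$, and Theorem 2 applies.

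In case (ii), $\kappa(s)\sim|s|^\gamma$, so $\sigma^\gamma\sim n\sum_l|v_l|^\gamma$. This is the exact scale of the projected sum under $Q$. Thus $Q$ is regular, $d_n(P,Q)\to0$, and Theorem 3 applies.

Finally, a strictly stable law is continuous, and it has median zero only if it is symmetric (Zolotarev, 1986). If $H$ is not symmetric, take $m=p=1$ and $\mu=0$. Then (2) gives $\mathrm E\hat p\to2H(0)\{1-H(0)\}<1/2$. So $\hat p$ is not asymptotically uniform. $\square$

### Appendix E. Proof of Proposition 1

Let $J$ be uniform on $\{1,\ldots,n\}$. Put $s=\pm4^{-J}$ and $t=\pm16^{-J}$, with independent uniform signs. Let $\delta=\operatorname{sgn}(st)$ and $\tau=16^{-n}/2$. Define six types of random vectors in $\mathbb R^9$:

- type $k$, for $k=1,\ldots,4$: $\pm(e_k+e_{k+4})$ with a uniform sign, where $e_k$ is the $k$th unit vector;
- type 5: $\delta\,(1+s,\,1+t,\,1,\,1,\,0,\,0,\,0,\,0,\,\tau-4)$;
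- type 6: $\delta\,(0,\,0,\,0,\,0,\,1,\,1,\,1+s,\,1+t,\,1)$.

Fix $\lambda_1,\ldots,\lambda_6>0$, to be chosen below, and let $n\ge\sum_k\lambda_k$. The first nine coordinates of $Z_1$ form a vector of type $k$ with probability $\lambda_k/n$, and are zero otherwise. The tenth coordinate is an independent $N(0,\tau^2)$ variable. Then $\mathrm EZ_1=0$.

*Step 1: the projections are nearly symmetric.* A projection of a vector of type 5 or 6 has the form $\delta\chi$, where $\chi=c+as+bt$. We have
$$\Pr(\delta\chi\le y)-\Pr(-\delta\chi\le y)=\mathrm E\big[\delta(\mathbf 1\{\chi\le y\}-\mathbf 1\{-\chi\le y\})\big].$$
Put $A_j=|a|4^{-j}$ and $B_j=|b|16^{-j}$. For any $y'$, the quantity $\mathrm E[\delta\mathbf 1\{as+bt\le y'\}\mid J=j]$ vanishes unless $ab\ne0$ and
$$|A_j-B_j|\le|y'|\le A_j+B_j .$$

This can happen for at most three values of $j$. Indeed, at most one $j$ has $1/2<A_j/B_j<2$. If $A_j\ge2B_j$, the condition forces $A_j/2\le|y'|\le3A_j/2$, which holds for at most one $j$. The case $B_j\ge2A_j$ is the same.

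The difference of probabilities above is therefore at most $6/n$ in absolute value. So $D_1(P,P^-)\le6(\lambda_5+\lambda_6)/n^2$. Replacing summands one at a time gives
$$\max_{k\le n}D_1\big(P^{*k},(P^-)^{*k}\big)\le6(\lambda_5+\lambda_6)/n\to0.$$
The Gaussian coordinate ensures that $\Pr(S_+^TS_-=0)\to0$. Conditioning on the signs and $S_-$ in (2), we obtain $\mathrm E\hat p\to1/2$.

*Step 2: one configuration rejects too often.* Suppose the sample contains exactly one vector of each type. Write $(s_1,s_2)$ and $(s_3,s_4)$ for the values of $(s,t)$ in types 5 and 6. Let $\omega_k$ be the leading sign of the type $k$ vector, multiplied by its randomization sign.

The tenth coordinate contributes $O_P(n^2\tau^2)=o_P(\tau)$ to the randomized statistic, uniformly over the signs. The remaining part is
$$(\tau-4)\omega_5\omega_6+\sum_{k=1}^2\omega_k\{(1+s_k)\omega_5+\omega_6\}+\sum_{k=3}^4\omega_k\{\omega_5+(1+s_k)\omega_6\}.$$
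Its maximum over $\omega_1,\ldots,\omega_4$ is $4+\tau+\sum_ks_k$ when $\omega_5\omega_6=1$. It is $4-\tau+\sum_k|s_k|$ when $\omega_5\omega_6=-1$.

Since $|s_k|\ge2\tau$, the overall maximizer is unique up to a global sign, and its value exceeds all other values by at least $2\tau$. It has $\omega_5\omega_6=1$ exactly when all four $s_k$ are positive. Thus, with probability tending to one, $\hat p\le1/32$ if and only if the observed signs form a maximizer.

The observed value of $\omega_5\omega_6$ is $\prod_k\operatorname{sgn}s_k$. It agrees with that of the maximizer with probability $1/16+1/2=9/16$. The four other observed signs then agree with probability $1/16$. So the conditional probability of $\{\hat p\le1/32\}$ tends to $9/256$, which differs from $1/32$.

*Step 3: choice of the $\lambda_k$.* Let $r_n(\mathbf k)$ be the conditional probability of $\{\hat p\le1/32\}$ given the vector $\mathbf k$ of type counts. It does not depend on the $\lambda_k$. Pass to a subsequence along which $r_n(\mathbf k)\to r(\mathbf k)$ for every $\mathbf k$. The counts are asymptotically independent Poisson variables, so
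$$\Pr(\hat p\le1/32)-\frac1{32}\to e^{-\sum_i\lambda_i}\sum_{\mathbf k}\Big(r(\mathbf k)-\frac1{32}\Big)\prod_{i=1}^6\frac{\lambda_i^{k_i}}{k_i!}.$$
By Step 2, this power series has a nonzero coefficient. We can therefore choose positive $\lambda_k$ for which the limit is nonzero.

Along a further subsequence, $\hat p$ converges to a law $F$ that is not uniform. By Step 1, $\int_0^1(F(\alpha)-\alpha)\,d\alpha=0$. Hence $F(\alpha)>\alpha$ at some continuity point $\alpha\in(0,1)$. $\square$

## References

Bai, Z., Saranadasa, H., 1996. Effect of high dimension: by an example of a two sample problem. Statistica Sinica 6, 311–329.

Canay, I.A., Romano, J.P., Shaikh, A.M., 2017. Randomization tests under an approximate symmetry assumption. Econometrica 85, 1013–1030.

Carbery, A., Wright, J., 2001. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Mathematical Research Letters 8, 233–248.

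Cavaliere, G., Georgiev, I., Taylor, A.M.R., 2013. Wild bootstrap of the sample mean in the infinite variance case. Econometric Reviews 32, 204–219.

Chen, S.X., Qin, Y.L., 2010. A two-sample test for high-dimensional data with applications to gene-set testing. The Annals of Statistics 38, 808–835.

Feller, W., 1971. An Introduction to Probability Theory and Its Applications, Vol. II. 2nd ed., Wiley, New York.

Generalized U-statistics with sample-size-dependent kernels: limit theorems and bootstrap consistency. Preprint, arXiv:2612.39910.

Goldreich, O., Levin, L.A., 1989. A hard-core predicate for all one-way functions. Proceedings of the 21st ACM Symposium on Theory of Computing, 25–32.

Hartigan, J.A., 1969. Using subsample values as typical values. Journal of the American Statistical Association 64, 1303–1317.

Hoeffding, W., 1952. The large-sample power of tests based on permutations of observations. The Annals of Mathematical Statistics 23, 169–192.

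Huang, K.H., Liu, X., Duncan, A.B., Gandy, A., 2023. A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. Conference on Learning Theory. arXiv:2302.05686.

Kim, I., Ramdas, A., 2024. Dimension-agnostic inference using cross U-statistics. Bernoulli 30, 683–711.

Koning, N.W., Hemerik, J., 2024. More efficient exact group invariance testing: using a representative subgroup. Biometrika 111, 441–458.

Lehmann, E.L., Romano, J.P., 2005. Testing Statistical Hypotheses. 3rd ed., Springer, New York.

Mammen, E., 1992. Bootstrap, wild bootstrap, and asymptotic normality. Probability Theory and Related Fields 93, 439–455.

Prékopa, A., 1973. On logarithmic concave measures and functions. Acta Scientiarum Mathematicarum 34, 335–343.

Romano, J.P., 1990. On the behavior of randomization tests without a group invariance assumption. Journal of the American Statistical Association 85, 686–692.

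Wang, R., Xu, W., 2022. An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. Biometrika 109, 1117–1132.

Wang, R., Xu, X., 2019. A feasible high dimensional randomization test for the mean vector. Journal of Statistical Planning and Inference 199, 160–178.

Zaitsev, A.Yu., 1998. Instability of the inversion of the Radon transform. Journal of Mathematical Sciences 88, 53–58.

Zhao, P., Feng, L., 2026. Note on high dimensional spatial-sign test for one sample problem. arXiv:2601.08736.

Zolotarev, V.M., 1986. One-Dimensional Stable Distributions. American Mathematical Society, Providence.
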